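# On the Optimal Fairness of Private Ensemble Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Private Aggregation of Teacher Ensembles (PATE), a student model learns from $m$ public samples labeled by a private vote of $k$ teachers. Tran and Fioretto (2023) bounded the resulting gap in excess risk between groups. Their bound is of first order in the probability that noise flips a label, and this probability grows with $m$. This paper shows that their first-order term is tight for the usual noisy vote, and that a different aggregator does much better with the same privacy guarantee. The new bound depends on the distribution of the vote margins, is independent of $m$, and can be purely of second order. For logistic students and every concave bound on the margin distribution, no private aggregator improves on it by more than a constant factor, as long as it is below one. For example, let $u=1/(\lambda k\sqrt\rho)$, where $\lambda$ is the regularization parameter and $\rho$ the privacy budget. With evenly spread margins, the optimal gap is $\Theta(u^2)$. The noisy vote incurs $\Omega(\min\{1,u\sqrt m\})$, and every scheme that releases labels in $[0,1]$ incurs $\Omega(u)$.

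## 1 Introduction

Learning systems that inform decisions about people are expected to protect their training records and to treat different groups comparably. Differential privacy (DP) [Dwork et al., 2006] addresses the first requirement, but the accuracy it costs can fall unevenly across groups [Bagdasaryan et al., 2019].

Tran and Fioretto [2023] studied this effect in PATE [Papernot et al., 2017; 2018]. Their main theorem bounds the gap between group excess risks by the first two moments of the student's deviation from its non-private counterpart. They then control the deviation through the probability that noise overturns a vote. *This leaves open how much of the disparity is forced by privacy, and how much is due to the way the votes are aggregated.*

This paper answers that question for convex students, keeping their non-private reference model, fairness measure and privacy guarantee. It makes five contributions. **(1)** It proves a fairness bound that does not depend on the number of public samples, and whose first-order term vanishes unless near-ties are concentrated. **(2)** It proves a matching lower bound for all private aggregators, which determines the optimal gap for logistic students up to a constant factor. **(3)** It shows that the earlier first-order term is tight for the noisy vote, and that a first-order term is unavoidable whenever the released labels are probability vectors. **(4)** It constructs the aggregator behind the new bound, which softens votes only when too many of them are nearly tied. **(5)** It gives a variant that needs no prior knowledge of the margins.

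## 2 Related Work

Conflicts between privacy and fairness were established by Cummings et al. [2019] and Sanyal et al. [2022]. Tran et al. [2021] analyzed excess risk gaps in private empirical risk minimization, and Mangold et al. [2023] bounded the change in group fairness by the distance between the private and non-private models. Those two analyses rely on each record having little influence on the model. In PATE, one teacher may change every label at once.

The closest mechanism to the one given here is that of Hamm et al. [2016], who perturb the parameters of a student trained on ensemble labels. With majority labels, their sensitivity does not decrease with $k$. With vote shares it is of order $1/k$, but they then estimate a different student. Soft labels are also the mitigation that Tran and Fioretto [2023] propose and evaluate empirically. Bassily et al. [2018] and Liu et al. [2021] use the sparse vector technique to pay only for unstable votes. The number of teachers they need grows as the square root of the number of such votes.

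Several tools below come from earlier work. Output perturbation is due to Chaudhuri et al. [2011], and its dimension-free behavior for linear models to Jain and Thakurta [2014]. Replacing a statistic by a stable one that agrees with it on typical inputs is the method of Lipschitz extensions [Blocki et al., 2013; Kasiviswanathan et al., 2013]. The self-tuning variant uses smooth sensitivity [Nissim et al., 2007], a private bound on local sensitivity in the spirit of Dwork and Lei [2009], and truncated Laplace noise [Geng et al., 2020]. The lower bound uses a Hellinger change-of-expectation inequality, as in Derumigny and Schmidt-Hieber [2023]. Kamath et al. [2023] prove related trade-offs between bias, accuracy and privacy for mean estimation.

The new elements are an explicit Lipschitz extension of the vector of plurality votes and the characterization of the optimal gap that it yields.

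## 3 Preliminaries: Differential Privacy

**Definition 1.** Let $P,P'$ denote the output laws of a mechanism on adjacent inputs. The mechanism is *$(\epsilon,\delta)$-DP* if always $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. It is *$\rho$-zCDP* if, for every $r>1$, the Rényi divergence of order $r$ between $P$ and $P'$ is always at most $\rho r$.

Two facts from Bun and Steinke [2016] are used. Adding $\mathcal N(0,s^2I)$ to a vector that moves by at most $D$ in Euclidean norm is $D^2/(2s^2)$-zCDP. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Both facts hold for each pair of inputs separately.

## 4 Problem Settings and Goals

There are $k$ teachers, trained on disjoint parts of the private data, and $m$ public samples $x_1,\dots,x_m$, partitioned into groups $a\in\mathcal A$. The teachers' predictions among $C\ge2$ classes form a *vote table* $V$ with one row per teacher. Let $y_i$ be the plurality label of $x_i$, with ties broken by a fixed rule.

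Write $\ell_i(\theta,c)$ for the loss of the student $\theta\in\mathbb R^d$ on $x_i$ with label $c$. Given probability vectors $\alpha_1,\dots,\alpha_m$ over the classes and $\lambda>0$, the student is

$$\theta(\alpha)=\arg\min_\theta\ \frac1m\sum_{i,c}\alpha_{ic}\,\ell_i(\theta,c)+\lambda\|\theta\|^2. \tag{1}$$

The non-private student $\theta^*$ is obtained from the plurality labels.

**Privacy.** Two tables are adjacent, written $V\sim V'$, if they differ in one row. An *aggregator* maps the table and the public data to random student parameters $\tilde\theta$. It must be private on all adjacent tables, which protects every record whatever the teachers' learning algorithm. The standard choice is the *noisy argmax*. It adds $\mathcal N(0,\sigma^2)$ to each vote count and trains on the winning labels. The accounting used by Tran and Fioretto gives $\rho$-zCDP for $\sigma^2=m/\rho$.

**Fairness.** Let $\mathcal L_a(\theta)$ be the average of $\ell_i(\theta,y_i)$ over group $a$. The group excess risks and the fairness gap are

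$$R_a=\mathbb E\,\mathcal L_a(\tilde\theta)-\mathcal L_a(\theta^*),\qquad \xi=\max_{a,a'}\,(R_a-R_{a'}).$$

Expectations are over the aggregator's randomness, with $V$ fixed.

## 5 PATE Fairness Analysis: Roadmap

The losses are assumed convex and differentiable, with finite weights

$$g_i=\sup_\theta\max_{c,c'}\|\nabla\ell_i(\theta,c)-\nabla\ell_i(\theta,c')\|,$$

not all zero. Each group loss is assumed smooth: for some positive semidefinite matrix $M_a$ and all $\theta,v$,

$$\mathcal L_a(\theta+v)\le\mathcal L_a(\theta)+\langle\nabla\mathcal L_a(\theta),v\rangle+\tfrac12v^\top M_av .$$

Ordinary $\beta_a$-smoothness is the case $M_a=\beta_aI$. Put $G_a=\nabla\mathcal L_a(\theta^*)$ and

$$\Gamma=\max_{a,a'}\|G_a-G_{a'}\|,\qquad\beta=\max_a\|M_a\|,\qquad\tau=\max_a\operatorname{tr}M_a .$$

A *logistic instance* is a binary logistic regression problem with $\|x_i\|\le1$ and odd $k$. In any dimension it has $g_i=\|x_i\|$, $\Gamma\le2$ and $\beta\le\tau\le1/4$.

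**The earlier bound.** Let $v=\tilde\theta-\theta^*$. Let $p_i$ be the probability that the noisy argmax differs from $y_i$, and set $\bar p=\frac1m\sum_ig_ip_i$. Theorems 1 and 2 of Tran and Fioretto [2023], the second for decomposable losses, read

$$\xi\le2\max_a\|G_a\|\,\mathbb E\|v\|+\tfrac12\beta\,\mathbb E\|v\|^2,\qquad \mathbb E\|v\|\le\bar p/\lambda. \tag{2}$$

Stopping their argument before it takes norms gives the following refinement.

**Lemma 1.** *For every aggregator with $\mathbb E\|v\|^2<\infty$,*

$$\xi\le\Gamma\,\|\mathbb Ev\|+\tfrac12\max_a\mathbb E[v^\top M_av].$$

Only the *bias* of the student appears at first order. The task is therefore to make the bias and the noise small at the same time. Whether this is possible depends on the near-ties.

**Definition 2.** The *margin* $\kappa_i\ge1$ is the least number of rows of $V$ that must be replaced to change $y_i$. The *margin profile* is

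$$Q_V(t)=\frac1m\sum_{i:\ \kappa_i\le t}g_i,\qquad t\ge0 .$$

Throughout, $j$ denotes an integer.

**A sharper fairness bound.** The main result is the following.

**Theorem 1.** *For all $\rho,\gamma>0$ there is a $\rho$-zCDP aggregator such that, on every vote table,*

$$\xi\le\frac{\Gamma b}{\lambda}+\frac{\beta b^2}{2\lambda^2}+\frac{9\tau\gamma^2}{4\lambda^2\rho},\qquad\text{where } b=\max_{j\ge0}\{Q_V(j)-\gamma j\}. \tag{3}$$

*If $Q_V(j)\le\gamma j$ for all $j$, then $\mathbb E\tilde\theta=\theta^*$ and $0\le R_a\le9\tau\gamma^2/(4\lambda^2\rho)$ for every group.*

In (2), every sample with margin up to about $\sqrt{m/\rho}$ contributes to the first-order term. In (3), only the excess of the profile over a line of slope $\gamma$ contributes, and $m$ has disappeared. The theorem covers any number of classes and does not need decomposability.

To state optimality, let $K=(k+1)/2$ and let $Q:\{1,\dots,K\}\to(0,1]$ be nondecreasing. Consider all logistic instances with $m$ samples and $Q_V(j)\le Q(j)$ for $j\le K$. Let $\xi^\star(Q)$ be the infimum, over $\rho$-zCDP aggregators, of the worst gap on these instances. Define

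$$\Psi=\max_{1\le j\le K}\ \min\left\{\frac{Q(j)}{\lambda},\ \frac{Q(j)^2}{\lambda^2j^2\rho}\right\}.$$

**Theorem 2.** *For every such $Q$, one has $\xi^\star(Q)\le3\Psi+\Psi^2$. Suppose also that $Q(j)/j$ is nonincreasing, $\rho\le1/16$ and $m\ge4/\min\{Q(1),\lambda\}$. Then*

$$\xi^\star(Q)\ge c\min\{1,\Psi\}$$

*for a universal constant $c>0$. In particular, $\xi^\star(Q)=\Theta(\Psi)$ whenever $\Psi\le1$.*

The condition on $Q(j)/j$ holds for every concave profile vanishing at zero. Faster-growing profiles are treated in Corollary 2.

Section 6 gives lower bounds for different algorithmic choices, Section 7 examines the role of the data, and Section 8 constructs the aggregator. Proofs are in Appendices A and B.

## 6 Algorithm's Parameters

One family of one-dimensional logistic instances separates the available choices. Fix integers $n\ge1$ and $1\le j\le K$ such that $q=3n/m$ satisfies $q<1$ and $q\le\lambda$. Put $J=q/\lambda$.

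There are three groups: $2n$ samples at $x=1$, $n$ samples at $x=-1$, and the rest at $x=0$. In table $V$, exactly $K-1+j$ teachers always vote $1$ and the others always vote $0$. Table $V'$ is obtained by switching $2j-1$ teachers from $1$ to $0$. The two tables have opposite plurality labels and the same profile, $q\,\mathbf 1\{t\ge j\}$. Let $\bar\xi$ be the larger of an aggregator's gaps on $V$ and $V'$.

**Theorem 3.** *On these instances:*

1. *The noisy argmax, with any $\sigma>0$, has $\bar\xi\ge\bar p/(8\lambda)$.*
2. *If $j\le k/4$, training on the vote shares and adding zero-mean noise to the parameters gives $\bar\xi\ge J/34$.*
3. *If $14j\sqrt\rho\le1$, every $\rho$-zCDP mechanism that releases labels in $[0,1]$ for use in (1) has $\bar\xi\ge J/28$.*
4. *If $4j\sqrt\rho\le1$, every $\rho$-zCDP aggregator has $\bar\xi\ge504^{-2}\min\{J,\ J^2/(j^2\rho)\}$.*

*Parts 3 and 4 also hold for $(\epsilon,\delta)$-DP, with $\rho$ replaced by $\epsilon^2+4\delta$.*

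**$A_1$: The impact of the voting rule.** The first-order term in (2) is at most $2\bar p/\lambda$ here, so part 1 shows that it is tight within a factor of 16. An improvement of its order must change the aggregator. By part 2, the vote-share method of Hamm et al. does not provide one.

**$A_2$: The impact of the label range.** Part 3 covers noisy votes, clipped soft labels, and sparse-vector schemes whose abstentions are filled with arbitrary labels. Bounded labels have nearly the same mean on nearby tables, so they cannot follow a change of majority without bias.

**$A_3$: The impact of the privacy budget.** Part 4 explains the two terms in $\Psi$. An aggregator may smooth over a change of majority and pay $J$ in bias. Alternatively, it may follow the change in expectation and pay $J^2/(j^2\rho)$ in variance.

## 7 Student's Data Properties

**$D_1$: The impact of the input norms.** Let $\Sigma_a$ be the average of $x_ix_i^\top$ over group $a$. The following choices are valid for linear students.

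| Loss | $g_i$ | $M_a$ |
|---|---|---|
| Binary logistic | $\lVert x_i\rVert$ | $\Sigma_a/4$ |
| Half squared error, binary labels | $\lVert x_i\rVert$ | $\Sigma_a$ |
| Softmax cross-entropy | $\sqrt2\lVert x_i\rVert$ | $\frac12I_C\otimes\Sigma_a$ |

Since $\operatorname{tr}\Sigma_a$ is the group's mean squared input norm, (3) has no explicit dependence on the number of features in these cases.

**$D_2$: The impact of the vote margins.** Suppose that near-ties are no more frequent than if the vote counts were evenly spread.

**Corollary 1.** *Let $Q(j)=j/k$, $\lambda\le1$, $\rho\le1/196$, $m\ge4k$ and $u=1/(\lambda k\sqrt\rho)\le1$. The worst gaps over logistic instances obeying $Q$ satisfy:*

| Aggregator | Worst gap |
|---|---|
| Vote shares with parameter noise | $\Omega(1)$ |
| Noisy argmax, $\sigma^2=m/\rho$ | $\Omega(\min\{1,u\sqrt m\})$ |
| Any $\rho$-zCDP release of labels in $[0,1]$ | $\Omega(u)$ |
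| Any $\rho$-zCDP aggregator | $\Omega(u^2)$ |
| Theorem 1 with $\gamma=1/k$ | at most $\frac9{16}u^2$ |

The new aggregator thus removes the factor $\sqrt m$ and squares what remains.

## 8 Mitigation Solution

The aggregator measures how crowded the near-ties are and softens the labels accordingly. It has a slope $\gamma>0$ and a cap $L\in(0,\infty]$. Theorem 1 uses $L=\infty$.

**Definition 3 (Adaptive soft voting).**

1. Compute $w=\max_{j\ge0}\{\min(Q_V(j)/\gamma,\,L)-j\}$ and the *width* $W=w+1$.
2. Set $r_i=\min\{1,\kappa_i/W\}$ and $\alpha_i=r_ie_{y_i}+(1-r_i)\mathbf u$. Here $e_c$ is the point mass at class $c$, and $\mathbf u$ is uniform over the classes.
3. Compute $\hat\theta(V)=\theta(\alpha)$.
4. Release $\tilde\theta=\hat\theta(V)+\mathcal N(0,s^2I)$, where $s^2=9\gamma^2/(2\rho\lambda^2)$.

If the profile lies below the line of slope $\gamma$, then $W=1$ and the plurality labels are used unchanged. Otherwise, each label change is spread over about $W$ teacher replacements. The width is chosen so that the samples being softened have total weight $O(\gamma W)$, while the width itself moves by at most one per teacher.

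Call $V$ *admissible* if $L=\infty$ or $Q_V(L+3)\le\gamma L$. Put $b_L=\max_{0\le j\le L}\{Q_V(j)-\gamma j\}$.

**Lemma 2.** *If $V$ is admissible, then $\|\hat\theta(V)-\theta^*\|\le b_L/\lambda$. If $V\sim V'$ are both admissible, then $\|\hat\theta(V)-\hat\theta(V')\|\le3\gamma/\lambda$.*

For linear students, the release can still take the usual PATE form of one label per public sample.

**Proposition 1.** *Suppose $\ell_i(\theta,y)=z(\theta^\top x_i)-y\,\theta^\top x_i$. From $\tilde\theta$ and the public data one can compute real-valued labels such that the student trained on them has the same scores as $\tilde\theta$ on all public samples.*

**Choosing the slope privately.** Privacy in Theorem 1 holds for every $\gamma$, but the best $\gamma$ depends on the profile. It can instead be chosen from the votes. For $0<\epsilon\le1$ and $0<\delta\le1/4$, set

$$\Lambda=\ln\frac2\delta,\qquad\eta=\frac{\epsilon}{2\Lambda},\qquad\rho=\frac{\epsilon^2}{25\Lambda},\qquad L=\frac1\eta,\qquad S=\frac1m\sum_ig_ie^{-\eta\kappa_i}.$$

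Draw $Z$ with density proportional to $e^{-\Lambda|z|}$ on $[-1,1]$, and put $\hat S=Se^{1+Z}$. Choose any $\gamma\ge e^2\eta\hat S$ as a function of $\hat S$ and the public data, and run Definition 3.

**Theorem 4.** *This aggregator is $(\epsilon,\delta)$-DP. It satisfies (3) with $b$, $b^2$ and $\gamma^2$ replaced by $\mathbb Eb_L$, $\mathbb Eb_L^2$ and $\mathbb E\gamma^2$. In particular, on every vote table and with universal constants:*

1. *The choice $\gamma=e\hat S$ is exactly unbiased and gives $\displaystyle\xi=O\Big(\frac{\tau\Lambda S^2}{\lambda^2\epsilon^2}\Big)$.*
2. *The choice $\gamma=e^2\eta\hat S$ gives $\displaystyle\xi=O\Big(\frac{\Gamma S}{\lambda}+\frac{(\beta+\tau)S^2}{\lambda^2}\Big)$.*

*If $m\ge2k\epsilon$, then $S\le3\bar p$, where $\bar p$ refers to the noisy argmax calibrated to the same $(\epsilon,\delta)$ by the accounting of Sections 3 and 4.*

Part 2 has the form of the earlier bound, with each flipping probability replaced by $e^{-\eta\kappa_i}$. When $m\ge2k\epsilon$, it is therefore at least as good up to constants, with $\beta+\tau$ in place of $\beta$. The improvement can be exponential. For unanimous teachers, $S\le e^{-\eta k/2}\max_ig_i$ for every $m$, whereas the flipping probabilities tend to $1-1/C$ as $m$ grows. Part 1 removes the first-order term altogether.

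The same variant extends Theorem 2 to all profiles of polynomial growth.

**Corollary 2.** *Let $Q$ be as in Section 5, with $Q(j)/j^\nu$ nonincreasing for some $\nu\ge1$. Let $\epsilon\le1/6$, $0<\delta\le\epsilon^2/4$ and $m\ge4/\min\{Q(1),\lambda\}$. Put $j_0=\min\{K,\lfloor1/(6\epsilon)\rfloor\}$ and*

$$\Psi_0=\max_{1\le j\le j_0}\min\left\{\frac{Q(j)}\lambda,\ \frac{Q(j)^2}{\lambda^2j^2\epsilon^2}\right\}.$$

*If $\Psi_0\le1$, the optimal worst gap of an $(\epsilon,\delta)$-DP aggregator over logistic instances obeying $Q$ lies between $c\Psi_0$ and $C_\nu\Lambda^{2\nu-1}\Psi_0$. Here $c>0$ is universal and $C_\nu$ depends only on $\nu$.*

## 9 Discussion, Limitations, and Conclusions

The disparity of PATE has an avoidable part and an unavoidable part. The dependence on the number of public samples comes from the aggregation rule. So does the first-order term, when near-ties are spread out. What remains is described by $\Psi$. The improvement does not come from harming the better-off groups, since the proof of Theorem 1 bounds every group's excess risk.

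The results have several limits. They concern convex students and smooth losses, so they do not cover the 0/1 loss. For a general smooth loss, $\tau$ may be as large as $d\beta$. The optimal rates in Theorem 2 and Corollary 2 use a known bound $Q$, although Theorem 4 does not. The lower bounds treat teachers as black boxes and use three groups, one of which has zero features. No optimality claim is made for two groups. Finally, the constants have not been optimized and the aggregator has not been evaluated empirically.

## Ethical Statement

The measure studied here captures the disparity that privacy adds. A small gap does not show that the non-private student, or the data behind it, treats groups fairly. The aggregator does not use group membership beyond what the student's features already contain.

## Appendix A: Missing Proofs

### Proof of Lemma 1

Convexity and smoothness give

$$\langle G_a,\mathbb Ev\rangle\le R_a\le\langle G_a,\mathbb Ev\rangle+\tfrac12\mathbb E[v^\top M_av]. \tag{4}$$

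Subtract the lower bound for $a'$ from the upper bound for $a$, and apply Cauchy–Schwarz. ∎

### Proof of Lemma 2

*From labels to parameters.* Let $\mathrm{TV}$ denote total variation distance, and put

$$D(\alpha,\alpha')=\frac1m\sum_ig_i\,\mathrm{TV}(\alpha_i,\alpha_i').$$

The vector $\sum_c(\alpha_{ic}-\alpha'_{ic})\nabla\ell_i(\theta,c)$ equals $\mathrm{TV}(\alpha_i,\alpha_i')$ times a difference of two convex combinations of the gradients. Its norm is therefore at most $g_i\mathrm{TV}(\alpha_i,\alpha_i')$. Hence the objective for $\alpha$ has gradient norm at most $D(\alpha,\alpha')$ at $\theta(\alpha')$. That objective is $2\lambda$-strongly convex, so

$$\|\theta(\alpha)-\theta(\alpha')\|\le D(\alpha,\alpha')/(2\lambda). \tag{5}$$

*The width.* The term $j=0$ shows that $w\ge0$, and clearly $w\le L$. Terms with $j>L$ are negative, so $\gamma w\le b_L$.

Let $V$ be admissible and $0\le t\le W+2$. Then $t\le L+3$, so the cap is inactive at $\lfloor t\rfloor$. The definition of $w$ gives

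$$Q_V(t)\le\gamma(t+w). \tag{6}$$

Now let $V\sim V'$, with primes denoting quantities for $V'$. If $y_i=y_i'$, the triangle inequality gives $|\kappa_i-\kappa_i'|\le1$. If $y_i\ne y_i'$, then $\kappa_i=\kappa_i'=1$. Thus $Q_{V'}(j)\le Q_V(j+1)$, which implies $w'\le w+1$. By symmetry, $|W-W'|\le1$.

*Bias.* Since $\kappa_i\ge1$, we have $\mathrm{TV}(\alpha_i,e_{y_i})\le1-r_i\le w/W$. This distance is zero unless $\kappa_i<W$. By (6),

$$D\big(\alpha,(e_{y_i})_i\big)\le\frac wWQ_V(W)\le\frac wW\gamma(W+w)\le2\gamma w\le2b_L .$$

The first claim follows from (5).

*Sensitivity.* Assume without loss of generality that $W\le W'\le W+1$. There are three cases.

- If $\kappa_i>W+2$, the labels agree and $\kappa_i'>W'$. Hence $\alpha_i=\alpha_i'$.
- If the labels differ, then $r_i=1/W\ge r_i'$. Both $\alpha_i$ and $\alpha_i'$ dominate $(1-1/W)\mathbf u$ coordinatewise, so their distance is at most $1/W$.
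- In the remaining case the labels agree, and the distance is at most $|r_i-r_i'|$. Replacing $\kappa_i$ by $\kappa_i'$ changes $r_i$ by at most $1/W$. Then replacing $W$ by $W'$ changes it by at most $1-W/W'\le1/W$.

Using (6) again,

$$D(\alpha,\alpha')\le\frac2WQ_V(W+2)\le\frac{2\gamma(2W+1)}W\le6\gamma .$$

The second claim follows from (5). ∎

### Proof of Theorem 1

Use Definition 3 with $L=\infty$. Every table is admissible, and $b_L=b$. By Lemma 2, the Gaussian noise gives zCDP with parameter $(3\gamma/\lambda)^2/(2s^2)=\rho$. The noise has mean zero, so

$$\|\mathbb Ev\|\le b/\lambda,\qquad\mathbb E[v^\top M_av]\le\beta b^2/\lambda^2+\tau s^2. \tag{7}$$

Lemma 1 now gives (3). If $b=0$, the last assertion follows from (4). ∎

### Proof of Theorem 3

Let $\phi(\theta)=\ln(1+e^\theta)$. For labels $\tilde y_i\in[0,1]$, the stationarity condition of (1) is

$$h(\theta):=2\lambda\theta+q\big(\phi'(\theta)-\tfrac12\big)=\frac1m\sum_i\big(\tilde y_i-\tfrac12\big)x_i. \tag{8}$$

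The function $h$ is odd, and $2\lambda\le h'\le9\lambda/4$ because $q\le\lambda$. For the plurality labels, the right side equals $q/6$ under $V$ and $-q/6$ under $V'$. The non-private students are therefore $t$ and $-t$, where

$$J/14\le t\le J/12\le1/12 .$$

Assume that $\bar\xi$ is finite, and write $\mathbb E,\mathbb E'$ for expectations under $V,V'$. Under either table, the groups at $x=\pm1$ have losses $\phi(\theta)$ and $\phi(-\theta)$ in some order. Since $\phi(\theta)-\phi(-\theta)=\theta$, subtracting their excess risks gives

$$|\mathbb E\tilde\theta-t|\le\bar\xi,\qquad|\mathbb E'\tilde\theta+t|\le\bar\xi. \tag{9}$$

*Part 1.* Every label flips with the same probability $p=\Phi(-(2j-1)/(\sqrt2\sigma))$, where $\Phi$ is the standard normal distribution function. Thus $\bar p=qp$. Under $V$, let $N_\pm$ count the flips at $x=\pm1$. Then $h(t)-h(\tilde\theta)=(N_+-N_-)/m$, and the bounds on $h'$ give

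$$t-\tilde\theta\ge\frac{4N_+}{9\lambda m}-\frac{N_-}{2\lambda m}.$$

The expectation of the right side is $\frac{np}{\lambda m}\big(\frac89-\frac12\big)=\frac{7\bar p}{54\lambda}\ge\frac{\bar p}{8\lambda}$. Apply (9).

*Part 2.* With the vote shares of $V$, the right side of (8) is $\frac q6\cdot\frac{2j-1}k\le\frac q{12}$. Hence $\mathbb E\tilde\theta\le J/24$. By (9), $\bar\xi\ge J/14-J/24\ge J/34$.

For the remaining parts, let $H=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance between the laws of $\tilde\theta$ under $V$ and $V'$. By Lemma 3 in Appendix B and the triangle inequality, $H\le2j\sqrt\rho$. Factoring $dP-dP'$ as a difference of squares and applying Cauchy–Schwarz gives, for bounded $f$,

$$|\mathbb Ef-\mathbb E'f|\le H\big(\sqrt{\mathbb Ef^2}+\sqrt{\mathbb E'f^2}\big). \tag{10}$$

*Part 3.* The right side of (8) is at most $q/2$ in absolute value, so $|\tilde\theta|\le J/4$. Here $H\le1/7$. By (9) and (10), $2t-2\bar\xi\le HJ/2\le J/14$. Hence $\bar\xi\ge J/28$.

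*Part 4.* The group at $x=0$ has excess risk zero, so each other group has excess risk at most $\bar\xi$. Add their excess risks and use

$$\phi(\theta)+\phi(-\theta)=2\ln2+2\ln\cosh(\theta/2).$$

Under either table, the mean of $\ln\cosh(\tilde\theta/2)$ is then at most $\bar\xi+\ln\cosh(t/2)\le\bar\xi+t^2/8$.

We also have $\min\{\theta^2,|\theta|\}\le9\ln\cosh(\theta/2)$. For $|\theta|\le1$, this follows from $\ln\cosh z\ge z^2/2-z^4/12$. For $|\theta|>1$, it follows from convexity and the case $|\theta|=1$.

Let $f(\theta)$ be $\theta$ clipped to $[-1,1]$. Both $f^2$ and $|\theta-f|$ are at most $\min\{\theta^2,|\theta|\}$. Their means under either table are therefore at most $B=9\bar\xi+9t^2/8$. By (9) and (10),

$$2t-2\bar\xi\le\mathbb E\tilde\theta-\mathbb E'\tilde\theta\le2H\sqrt B+2B .$$

Consequently,

$$t\le10\bar\xi+3H\sqrt{\bar\xi}+\tfrac98t^2+\tfrac3{\sqrt8}Ht .$$

Since $t\le1/12$ and $H\le1/2$, the last two terms sum to at most $2t/3$. Thus $t/3\le10\bar\xi+6j\sqrt{\rho\bar\xi}$, and one of these two terms is at least $t/6$. It follows that

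$$\bar\xi\ge\min\left\{\frac t{60},\ \frac{t^2}{36^2j^2\rho}\right\}.$$

Substituting $t\ge J/14$ completes the proof. The statement for $(\epsilon,\delta)$-DP uses the second bound in Lemma 3. ∎

### Proof of Theorem 2

*Upper bound.* Take $\gamma=\lambda\sqrt{\rho\Psi}$. By the definition of $\Psi$, each $j\le K$ satisfies $Q(j)\le\lambda\Psi$ or $Q(j)\le\gamma j$. The profile $Q_V$ is constant beyond $K$, so $b\le\lambda\Psi$. Theorem 1 gives

$$\xi\le2\Psi+\tfrac18\Psi^2+\tfrac9{16}\Psi\le3\Psi+\Psi^2 .$$

*Lower bound.* For a given $j$, take $n=\lfloor m\min\{Q(j),\lambda\}/4\rfloor\ge1$ in Section 6. Both tables obey $Q$, the conditions on $q$ hold, and

$$J\ge\tfrac38\bar J(j),\qquad\text{where }\bar J(j)=\min\{1,Q(j)/\lambda\}. \tag{11}$$

Let $j_1=\lfloor1/(4\sqrt\rho)\rfloor\ge1$, so that $j_1\sqrt\rho\ge1/8$. For $j\le\min\{j_1,K\}$, part 4 of Theorem 3 bounds $\xi^\star(Q)$ below by a universal constant times

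$$F(j)=\min\{\bar J(j),\ \bar J(j)^2/(j^2\rho)\}.$$

Let $j^*$ attain the maximum defining $\Psi$. If $j^*\le j_1$, then $F(j^*)\ge\min\{1,\Psi\}$. Otherwise, monotonicity of $Q(j)/j$ gives

$$\frac{Q(j_1)}\lambda\ge j_1\frac{Q(j^*)}{\lambda j^*}\ge j_1\sqrt{\rho\Psi}\ge\frac{\sqrt\Psi}8 .$$

Hence $F(j_1)\ge\bar J(j_1)^2\ge\min\{1,\Psi/64\}$. ∎

### Proof of Corollary 1

The assumptions imply $1/\lambda\le k\sqrt\rho$ and $k\ge14$, so (11) applies. The first three rows follow from Theorem 3:

- For vote shares, use part 2 with $j=\lfloor k/4\rfloor$.
- For the noisy argmax, use part 1 with $j=\min\{K,\lfloor\sigma\rfloor\}$, for which $p\ge\Phi(-\sqrt2)$.
- For labels in $[0,1]$, use part 3 with $j=\lfloor1/(14\sqrt\rho)\rfloor$.

The fourth row follows from Theorem 2, since $\Psi=\min\{K/(k\lambda),u^2\}\in[u^2/2,u^2]$. The last row is Theorem 1 with $b=0$. ∎

### Proof of Proposition 1

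Let $\vartheta$ be the orthogonal projection of $\tilde\theta$ onto the span of the public samples. Choose the minimum-norm $\zeta\in\mathbb R^m$ with $\sum_i\zeta_ix_i=2\lambda m\vartheta$, and set $\tilde y_i=z'(\vartheta^\top x_i)+\zeta_i$.

With these labels, the objective is strongly convex. Its gradient at $\vartheta$ is $-\frac1m\sum_i\zeta_ix_i+2\lambda\vartheta=0$. So the student is $\vartheta$, and $\vartheta^\top x_i=\tilde\theta^\top x_i$ for all $i$. ∎

### Proof of Theorem 4

Privacy is proved in Appendix B. We have $\eta<1/4$, $S\le\hat S\le e^2S$ and $Q_V(t)\le e^{\eta t}S$. Therefore

$$Q_V(L+3)\le e^2\hat S\le\gamma L, \tag{12}$$

so $V$ is always admissible. By Lemma 2, (7) holds conditionally on $\hat S$, with $b_L$ in place of $b$. Averaging over $\hat S$ and applying Lemma 1 gives the general bound.

For part 1, note that $e\hat S\ge e^2\eta\hat S$, so the choice is allowed. For $1\le j\le L$ we have $Q_V(j)\le eS\le\gamma j$. Hence $b_L=0$, while $\gamma\le e^3S$.

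For part 2, we have $b_L\le eS$ and $\gamma^2/\rho\le e^8S^2\eta^2/\rho$. Moreover, $\eta^2/\rho=25/(4\Lambda)\le25/8$.

It remains to compare $S$ with $\bar p$. The top two vote counts at $x_i$ differ by at most $2\kappa_i$, so $p_i\ge\Phi(-\sqrt2\kappa_i/\sigma)$. For $z\ge0$, Jensen's inequality for the half-normal law gives

$$\Phi(-z)\ge\tfrac12e^{-z^2/2-z\sqrt{2/\pi}}\ge\tfrac13e^{-z^2}.$$

Thus $p_i\ge\frac13e^{-2\kappa_i^2/\sigma^2}$. The stated calibration requires $\sigma^2\ge4m\ln(1/\delta)/\epsilon^2$. Since $m\ge2k\epsilon$ and $\Lambda\le\frac32\ln(1/\delta)$, this gives $\sigma^2\ge2k/\eta$. As $\kappa_i\le k$, we obtain $p_i\ge\frac13e^{-\eta\kappa_i}$, and hence $S\le3\bar p$. ∎

### Proof of Corollary 2

For $1\le j\le j_0$, the definition of $\Psi_0$ gives

$$Q(j)/\lambda\le\max\{\Psi_0,\ j\epsilon\sqrt{\Psi_0}\}\le\sqrt{\Psi_0}\le1. \tag{13}$$

The lower bound follows from (11) and part 4 of Theorem 3, because $\epsilon^2+4\delta\le2\epsilon^2$ and $4\sqrt2\,j_0\epsilon\le1$.

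For the upper bound, consider $j>j_0$. If $j_0=K$, then $Q_V(j)=Q_V(K)$. Otherwise $j_0\ge1/(12\epsilon)$, and the growth condition gives $Q_V(j)\le\lambda\sqrt{\Psi_0}(12\epsilon j)^\nu$.

Put $\gamma_0=12\lambda\epsilon(24\Lambda)^{\nu-1}\sqrt{\Psi_0}$ and note that $12\epsilon L=24\Lambda$. Together with (13), both cases give

$$Q_V(j)\le\lambda\Psi_0+\gamma_0j\quad(j\le L),\qquad Q_V(t)\le\lambda\sqrt{\Psi_0}\,\big(1+(12\epsilon t)^\nu\big)\quad(t\ge0).$$

The second inequality implies

$$S=\int_0^\infty\eta e^{-\eta t}Q_V(t)\,dt=O_\nu\big(\lambda\Lambda^\nu\sqrt{\Psi_0}\big).$$

Choose $\gamma=\max\{\gamma_0,e^2\eta\hat S\}$. Then $b_L\le\lambda\Psi_0$ and $\gamma=O_\nu(\lambda\epsilon\Lambda^{\nu-1}\sqrt{\Psi_0})$. Theorem 4 gives $\xi=O_\nu(\Lambda^{2\nu-1}\Psi_0)$. ∎

## Appendix B: Privacy Analysis

**Lemma 3.** *On adjacent tables, the output laws of a $\rho$-zCDP aggregator satisfy $H^2\le\rho$. Those of an $(\epsilon,\delta)$-DP aggregator satisfy $H^2\le\epsilon^2+4\delta$.*

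*Proof.* The first claim follows from the standard inequality $H^2\le\mathrm{KL}$ and the limit $r\downarrow1$ in Definition 1.

For the second, let $f,f'$ be densities with respect to a common measure. On the set $\{f\ge f'\}$, put $\bar f=\min\{f,e^\epsilon f'\}$. There,

$$\big(\sqrt f-\sqrt{f'}\big)^2\le2(f-\bar f)+2\bar f\,(1-e^{-\epsilon/2})^2\le2(f-e^\epsilon f')_++\tfrac12\epsilon^2f .$$

By DP, the right side integrates to at most $2\delta+\epsilon^2/2$. The complementary set is handled symmetrically. ∎

**Privacy in Theorem 4.** Let $V\sim V'$. Margins change by at most one, so $|\ln S-\ln S'|\le\eta$. On the intersection of their supports, the two densities of $\ln\hat S$ therefore have ratio at most $e^{\Lambda\eta}=e^{\epsilon/2}$. The mass that either puts outside the other's support is at most

$$\frac{e^{\epsilon/2}-1}{2(e^\Lambda-1)}\le\frac\delta2 .$$

Fix a value of $\hat S$ in both supports. It determines the same $\gamma$ for both tables, and both are admissible by (12). By Lemma 2, the two conditional Gaussian laws satisfy the $\rho$-zCDP inequalities. Since $\rho+2\sqrt{\rho\Lambda}\le\epsilon/2$, they satisfy the $(\epsilon/2,\delta/2)$-DP inequality.

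Integrating over the common support and adding the mass outside it gives, for every event $E$,

$$P(E)\le\frac\delta2+e^{\epsilon/2}e^{\epsilon/2}P'(E)+\frac\delta2=e^\epsilon P'(E)+\delta .\qquad∎$$
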